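\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{rmk}[lem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\mathrm{dist}}

\title{Stable Recovery of All Mixtures of Sparse Linear Regressions\\ from an Almost Minimal Set of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{mixture of sparse linear regressions}, each linear query is answered, with noise, by one of $L$ unknown $k$-sparse vectors in $\R^n$. Repeating a query reveals the $L$ answers approximately, but not which vector gave which answer. We ask how many distinct queries a fixed design needs in order to align these answers for \emph{every} mixture, while amplifying the noise by at most a polynomial in $L$. Earlier designs with this property use about $L^2$ queries per dimension, and the known lower bound is about $\log L$ per dimension. We show that
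\[
\big(k\log(en/k)\big)^{1+o(1)}\exp\big(O((\log\log L)^5)\big)
\]
queries suffice, with noise amplification $L^{O(1)}$. No separation or finite precision is assumed, the vectors need only be approximately sparse, and the responses to a constant fraction of the queries may be arbitrary. The underlying theorem is geometric: $d^{1+o(1)}L^{o(1)}$ sorted projections embed all $L$-point multisets of $\R^d$ with distortion $L^{O(1)}$. The proof combines a real-valued lossless condenser, slopes with very few nonzero digits, and an extremal choice of scale.
\end{abstract}

\section{Introduction}
Compressed sensing recovers a sparse vector from a few linear measurements. One measurement matrix serves for all vectors, and small errors in the measurements cause only small errors in the answer \cite{candes}. Mixtures of sparse linear regressions \cite{yin,kmmp} extend the problem to $L$ vectors, one of which is chosen at random to answer each query. Krishnamurthy, Mazumdar, McGregor and Pal \cite{kmmp} solve this problem in three steps. They \emph{denoise} the responses to each query, \emph{align} the responses across queries, and then run compressed sensing. Their noisy guarantee treats $L$ as a constant, because the dependence on $L$ is tied up with the signal-to-noise ratio. Alignment is the step that has no counterpart for a single vector. In this paper we determine, up to subpolynomial factors, how many queries it takes when one design must serve all mixtures at a polynomial signal-to-noise ratio.

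\paragraph{Formal Problem Statement.}
Let $\cB=\{\beta^1,\dots,\beta^L\}$ be an unknown multiset of vectors. On query $x$, an oracle picks $\beta\in\cB$ uniformly and returns $\langle x,\beta\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise. Repeating the query gives an approximation of the multiset $x(\cB)=\{\langle x,\beta^\ell\rangle:\ell\in[L]\}$. For two multisets of $L$ vectors or of $L$ numbers, let
\[
\dist(\cA,\cB)=\min_{\text{bijections }\varphi:\cA\to\cB}\ \max_{a\in\cA}\|a-\varphi(a)\|.
\]
A \emph{design} is a list of queries $w_1,\dots,w_m\in\R^d$. Noise could be defeated by scaling up the queries, so we impose the power constraint
\begin{equation}\label{eq:power}
\frac1m\sum_{j=1}^m\langle w_j,v\rangle^2\le\|v\|^2\qquad\text{for all }v\in\R^d .
\end{equation}
The design has \emph{amplification} at most $D$ if it satisfies \eqref{eq:power} and, for all multisets $\cA,\cB$ of $L$ points in $\R^d$,
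\begin{equation}\label{eq:amp}
\dist\big(w_j(\cA),w_j(\cB)\big)\ge \dist(\cA,\cB)/D\qquad\text{for at least $9m/10$ indices }j .
\end{equation}
Errors of size $\eta$ in the unaligned responses then leave an uncertainty of at most $2D\eta$ in the vectors. Thus $D^2$ is the price of alignment in signal-to-noise ratio. We want $m$ and $D$ to be small at the same time. Sparse vectors in $\R^n$ reduce to the case $d=O(k\log(en/k))$.

\paragraph{Related Work.}
Yin et al.~\cite{yin} studied the query model and handled noise for $L=2$. The paper \cite{kmmp} handles any constant $L$ for vectors on a grid. Mazumdar and Pal \cite{mp} removed the grid assumption for $L=2$, and Gandikota et al.~\cite{gmp} recover the supports for general $L$. The noisy recovery guarantees of \cite{yin,kmmp,mp} hold for each fixed mixture, with high probability over random queries.

Designs that work for all mixtures have been studied in discrete tomography and in permutation-invariant learning. Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} showed that $O(\log L\log\log L)$ generic \emph{exact} projections determine any $L$ points in the plane. See \cite{ls} for recent work on the exact question, and \cite{hs} for a related question about list recovery of codes. Balan, Haghani and Singh \cite{bhs} proved that exact determination implies a finite distortion, but this gives no polynomial bound.

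The closest work to ours is that of Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{dym}. They obtain distortion about $L^2$ from about $dL^2$ queries. They also show that more than $(d-1)\log_2L$ queries are necessary even without noise, and that the distortion is always $\Omega(\sqrt L)$ when $d\ge2$. We know of no earlier design, even in the plane, that has polynomial distortion and $L^{o(1)}$ queries.

\paragraph{Our Results and Techniques.}
We first treat arbitrary vectors, which is the main contribution, and then apply the result to sparse ones.

{\em Arbitrary Vectors:} Theorem~\ref{thm:main} gives a design with
\[
m=d^{1+o(1)}\exp\big(O((\log\log L)^5)\big)\qquad\text{and}\qquad D=L^{O(1)} .
\]
The exponent of $L$ is an absolute constant and $D$ does not depend on $d$. By the lower bounds above, $m$ is optimal up to a factor $(dL)^{o(1)}$, and $D$ is optimal up to the exponent.

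With at least $dL^2$ queries, one can hope that a typical query keeps all pairs of points apart. With fewer than $L$ queries this is impossible, since an adversary can hide a point behind a different point in each query. We prove instead that a typical query collapses few \emph{disjoint} pairs. The design has two stages. The first reduces the dimension to $\mathrm{polylog}(dL)$. It is a real-valued version of the lossless condenser of Ta-Shma, Umans and Zuckerman \cite{tuz}, which builds on \cite{nw,trevisan}. The second repeatedly halves the dimension by a map $(Y,X)\mapsto Y+\tau X$, where $\tau$ has a few nonzero digits at random positions. If this map collapses a pair, then each nonzero digit marks a scale at which the number of points near an endpoint drops by half. There are few such scales, so this is unlikely.

It remains to pass from most pairs to the whole multiset. The natural approach is to cancel the pairs already matched and repeat. This loses a polynomial factor in each of many rounds. We avoid the repetition by choosing a single scale through an extremal problem for sets that satisfy a non-concentration condition of Katz--Tao type \cite{kt}. One ingredient, Lemma~\ref{lem:project}, is an analogue of Kaufman's projection theorem \cite{kaufman} for our small set of directions.

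{\em Sparse Vectors:} Theorem~\ref{thm:sparse} gives one design that recovers every mixture with the usual $\ell_2/\ell_1$ guarantee and an additional error of $L^{O(1)}\sigma$. Each query is repeated $6L^2$ times. Our results concern the number of distinct queries and the stability. The decoder is not computationally efficient, and the exponent of $L$ is very large.

\paragraph{Organization and Notation.}
Section~\ref{sec:dense} constructs the design, and Section~\ref{sec:sparse} treats noisy samples and sparse vectors. The four main lemmas are proved in the appendices.

Logarithms are in base $2$, $\|\cdot\|$ is the Euclidean norm, and $B(a,r)$ is a closed ball. We set
\[
h=\max\{h_0,\lceil\log(2Ld)\rceil\},\qquad \Gamma=\sqrt{\log d\,\log h}+\log^5h ,
\]
where $h_0$ is a sufficiently large absolute constant. Implied constants are absolute, and those in the lemmas do not depend on $h_0$. We freely use inequalities that hold for large $h$. For example, $\Gamma=o(h)$, so $2^{O(\Gamma)}\le2^h$.

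A \emph{family} is a finite indexed collection of points, with repetitions allowed. For a set of pairs from a family, $\nu\{\cdots\}$ denotes the largest number of disjoint pairs in it. This quantity is subadditive under unions. A random map \emph{with $M$ outcomes} is a uniformly chosen member of a list of $M$ maps.

\section{Arbitrary vectors and unaligned responses}\label{sec:dense}

The design is described in Algorithm~\ref{alg:design}, and its guarantee is our main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that for all $d\ge1$ and $L\ge2$ there is a design in $\R^d$ with at most $d\,2^{C\Gamma}$ queries and amplification at most $L^C$.
\end{thm}

Comparing $\log h$ with $(\log d)^{1/9}$ shows that $\Gamma=O((\log 2d)^{5/9}+(\log\log4L)^5)$. This gives the bound on $m$ stated in the introduction.

\begin{algorithm}[tb]
\caption{\texttt{Query Design} Each outcome of this procedure is one query.\label{alg:design}}
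\begin{algorithmic}[1]
\REQUIRE Dimension $d$ and number of vectors $L$.
\STATE Take the random map $F:\R^d\to\R^{d'}$ of Lemma~\ref{lem:reduce}.
\STATE Take the random functional $\Pi$ of Lemma~\ref{lem:pack}, with the least $R$ such that $2^R>d'$.
\STATE Set $K=\max\{K_F,K_\Pi,2^{R+1},h^{10}\}$.
\STATE Take the random vector $y$ of Lemma~\ref{lem:ball} with $\theta=K^{-2}$. Let its number of outcomes $m_0$ be the least admissible multiple of the number of outcomes of $F$.
\STATE Draw $y$ and $F$ using one common uniform index in $[m_0]$. Draw $\Pi$ independently.
\STATE Let $Hv=(\langle y,v\rangle,K^{-5}Fv,0,\dots,0)\in\R^{2^R}$.
\STATE Return the vector that represents the functional $\pi(v)=\frac12\Pi(Hv)$.
\end{algorithmic}
\end{algorithm}

We will use the following standard property of Gaussian vectors.

\begin{lem}\label{lem:ball}
There is a constant $c_0$ such that for $0<\theta\le1/4$ and every integer $M\ge c_0d/\theta^2$ there is a random vector $y\in\R^d$ with $M$ outcomes that satisfies, for all $v\ne0$ and $\epsilon>0$,
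\[
\E\langle y,v\rangle^2\le\|v\|^2,\qquad \Pr\big(|\langle y,v\rangle|\le\epsilon\|v\|\big)\le2\epsilon+\theta .
\]
\end{lem}
\begin{proof}
Draw the $M$ outcomes independently from $\mathcal N(0,I/4)$. With probability at least $3/4$, a standard Gaussian $M\times d$ matrix has norm at most $2\sqrt M$, which gives the first bound. The slab in the second bound has Gaussian measure at most $2\epsilon$. Slabs have VC dimension $O(d)$, so with probability at least $3/4$ all their empirical measures are within $O(\sqrt{d/M})\le\theta$ of their true measures. Both facts can be found in \cite{vershynin}.
\end{proof}

\subsection{Keeping most pairs apart}

\paragraph{The Reduction Step.}
The first stage reduces the dimension to a polynomial in $h$. It uses only slightly more than $d$ outcomes.

\begin{lem}\label{lem:reduce}
There are a number $K_F=2^{O(\Gamma)}$ and a random linear map $F:\R^d\to\R^{d'}$ with $d'\le h^{O(1)}$ and at most $d\,2^{O(\Gamma)}$ outcomes, with the following properties. First, $\E\|Fv\|^2\le\|v\|^2$ for all $v$. Second, for every family $V$ of at most $2^{h+1}$ points and every $\rho>0$,
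\[
\E\,\nu\big\{\{a,b\}\subset V:\ \|a-b\|\ge\rho,\ \|F(a-b)\|<\rho/K_F\big\}\le h^{-8}|V| .
\]
\end{lem}

\paragraph{The Packing Step.}
The second stage packs the remaining coordinates into one number. The shrinkage it allows is polynomial in the size of the family at hand, and this holds for all sizes at once. Let $C_1=2^{15}$.

\begin{lem}\label{lem:pack}
Let $R=O(\log h)$. There are a number $K_\Pi=2^{O(\log^5h)}$ and a random linear functional $\Pi$ on $\R^{2^R}$ with $2^{O(\log^5h)}$ outcomes, with the following properties. Its coefficients lie in $[0,1]$ and the first one equals $1$. For every family $V$ of at most $2^{h+1}$ points and every $\rho>0$,
\[
\E\,\nu\big\{\{a,b\}\subset V:\ \rho\le\|a-b\|_\infty<2\rho,\ |\Pi(a-b)|<\rho K_\Pi^{-1}|V|^{-C_1}\big\}\le h^{-9}|V| .
\]
\end{lem}

The factors $K_F$ and $K_\Pi$ are too large for pairs that have few other points nearby. The vector $y$ takes care of those pairs. The result is a bound on the shrinkage of a pair in terms of the number of points around it, in the spirit of local metric embeddings \cite{abn}.

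Let $G=C_1+10$. For distinct points $a,b$ of a finite set $Q\subset\R^d$, put
\[
n_Q(a,b)=\big|Q\cap B(a,h^2\|a-b\|)\big| .
\]
We say that $\pi$ \emph{collapses} the pair in $Q$ if, for at least one of its two orderings,
\[
|\pi(a-b)|<\|a-b\|\,\big(h\,n_Q(a,b)\big)^{-G} .
\]

\begin{lem}\label{lem:collapse}
The functional $\pi$ of Algorithm~\ref{alg:design} has at most $d\,2^{O(\Gamma)}$ outcomes and satisfies $\E\,\pi(v)^2\le\|v\|^2$. For every set $Q$ of at most $2^h$ points there is a set $X\subset Q$, depending on $\pi$, that meets every collapsed pair and satisfies $\E|X|\le h^{-2}|Q|$.
\end{lem}

\subsection{Recovering the whole multiset}

\paragraph{The Alignment Step.}
Lemma~\ref{lem:collapse} allows a small fraction of exceptional points, while \eqref{eq:amp} must detect a single displaced point. The next lemma closes this gap. It uses nothing about $\pi$ beyond the conclusions of Lemma~\ref{lem:collapse}.

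\begin{lem}\label{lem:align}
For any two multisets $\cA,\cB$ of $L$ points in $\R^d$, with probability at least $9/10$,
\[
\dist(\pi(\cA),\pi(\cB))\ge(hL)^{-O(1)}\dist(\cA,\cB).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $h\le L$, list the outcomes of $\pi$ and apply Lemmas~\ref{lem:collapse} and~\ref{lem:align}.

If $h>L$, list the outcomes of Lemma~\ref{lem:ball} with $\theta=1/(20L^2)$. There are $O(dL^4)=O(dh^4)$ of them. By a union bound, at least $9/10$ of them satisfy $|\langle y,a-b\rangle|\ge\|a-b\|/(40L^2)$ for all $a\in\cA$ and $b\in\cB$. This gives \eqref{eq:amp} with $D=40L^2$.
\end{proof}

In the language of \cite{bhs,dym}, the theorem has the following consequence. Let $\dist_2(\cA,\cB)^2=\min_\varphi\sum_a\|a-\varphi(a)\|^2$.

\begin{coro}
The map that sends $\cA$ to the sorted lists $w_1(\cA),\dots,w_m(\cA)$ embeds the $L$-point multisets of $\R^d$, with the metric $\dist_2$, into Euclidean space with distortion $L^{O(1)}$.
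\end{coro}
\begin{proof}
Sorting gives an optimal matching on the line. So \eqref{eq:power} bounds the squared distance between two images by $m\,\dist_2(\cA,\cB)^2$. By \eqref{eq:amp}, it is at least $0.9\,mL^{-2C-1}\dist_2(\cA,\cB)^2$.
\end{proof}

\section{Noisy samples and approximately sparse vectors}\label{sec:sparse}

We return to the oracle and to vectors in $\R^n$. Write $\beta_*$ for a best $k$-sparse approximation of $\beta$.

\begin{thm}\label{thm:sparse}
For all $1\le k\le n$ and $L\ge2$ there are queries $x_1,\dots,x_m\in\R^n$ with
\[
m\le\big(k\log(en/k)\big)^{1+o(1)}\exp\big(O((\log\log4L)^5)\big)
\]
and $\frac1m\sum_j\langle x_j,v\rangle^2\le\frac43\|v\|^2$ for all $2k$-sparse $v$, such that the following hold for every multiset $\cB=\{\beta^1,\dots,\beta^L\}$ in $\R^n$.
\begin{enumerate}
\item Suppose we are given multisets $Z_1,\dots,Z_m$ with $\dist(Z_j,x_j(\cB))\le\eta$ for at least $3m/5$ indices $j$. Then we can find estimates that satisfy, after relabeling,
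\[
\|\hat\beta^\ell-\beta^\ell\|\le O\big(\|\beta^\ell-\beta^\ell_*\|_1/\sqrt k\big)+L^{O(1)}\eta\qquad\text{for all }\ell\in[L].
\]
\item If each query is put to the oracle $6L^2$ times, then Algorithm~\ref{alg:recover} achieves this guarantee with $\eta=O(\sigma\sqrt{\log L})$, with probability at least $1-e^{-2m/25}$.
\end{enumerate}
\end{thm}

We need two facts from compressed sensing. There is a matrix $\Phi\in\R^{d\times n}$ with $d=O(k\log(en/k))$ such that $\frac23\|v\|^2\le\|\Phi v\|^2\le\frac43\|v\|^2$ for all $2k$-sparse $v$ \cite{bddw}. For such a matrix, if $\|\Phi\beta-z\|\le\epsilon$, then any minimizer $\hat\beta$ of $\|v\|_1$ subject to $\|\Phi v-z\|\le\epsilon$ satisfies $\|\hat\beta-\beta\|=O(\|\beta-\beta_*\|_1/\sqrt k+\epsilon)$ \cite{candes}. We take $x_j=\Phi^{\top}w_j$, where $w_1,\dots,w_m$ is the design of Theorem~\ref{thm:main}.

\begin{algorithm}[tb]
\caption{\texttt{Noisy Recovery} Recovering any mixture from a fixed set of queries.\label{alg:recover}}
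\begin{algorithmic}[1]
\REQUIRE The matrix $\Phi$, the design $w_1,\dots,w_m$, and $\eta=\sigma\sqrt{2\ln(120L^2)}$.
\FOR{$j=1,\dots,m$}
\STATE Query $x_j=\Phi^\top w_j$ a total of $6L^2$ times and sort the responses.
\STATE Let $Z_j$ consist of the responses of rank $6L\ell-3L$, for $\ell\in[L]$.
\ENDFOR
\STATE Find $\cA=\{z^1,\dots,z^L\}$ in $\R^d$ with $\dist(w_j(\cA),Z_j)\le\eta$ for at least $3m/5$ indices $j$.
\STATE For each $\ell$, return a minimizer $\hat\beta^\ell$ of $\|v\|_1$ subject to $\|\Phi v-z^\ell\|\le2L^C\eta$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The bounds on $m$ and on the power follow from Theorem~\ref{thm:main} and \eqref{eq:power}.

For the first claim, run the last two steps of Algorithm~\ref{alg:recover}. The multiset $\Phi\cB$ is a valid choice of $\cA$. Any valid choice satisfies $\dist(w_j(\cA),w_j(\Phi\cB))\le2\eta$ for at least $m/5$ indices, and \eqref{eq:amp} holds at one of these. Hence $\dist(\cA,\Phi\cB)\le2L^C\eta$, and the guarantee of \cite{candes} applies to each vector.

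For the second claim, fix $j$ and order the components by $\langle x_j,\beta^\ell\rangle$. We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}. Except with probability $2e^{-3}<1/10$, the empirical distribution function of the sampled labels differs from the true one by less than $1/(2L)$. In that case the selected ranks of the noiseless responses are exactly $x_j(\cB)$. Except with probability $1/10$, all $6L^2$ noise terms are at most $\eta$ in absolute value, and then no order statistic moves by more than $\eta$. So the batches fail independently, each with probability at most $1/5$. By Hoeffding's inequality, more than $2m/5$ of them fail with probability at most $e^{-2m/25}$.
\end{proof}

\begin{rmk}[What remains open]
Our proof gives an exponent $C$ of order $10^{10}$, which we have not tried to reduce. We do not know whether $d\cdot\mathrm{polylog}(L)$ queries can give polynomial amplification, or whether independent Gaussian queries can replace our design. We also do not know how to find $\cA$ in Algorithm~\ref{alg:recover} in polynomial time.
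\end{rmk}

\appendix

\section{Proof of Lemma \ref{lem:reduce}}
Let $t=2\lceil10\log h\rceil$ and $J=2^{t/2}\ge h^{10}$. We compose independent rounds. Before each round we have an integer $\ell$ such that $2^\ell$ is at least $16c_0$ times the current dimension. Initially $\ell=\ell_0=\log d+O(1)$. We stop as soon as $\ell<256t$, so the final dimension is $h^{O(1)}$.

\paragraph{One round.}
Let $f=\lfloor\sqrt{\ell t}/4\rfloor\ge4t$. In a set $U$ of $\ell+f$ elements, fix $f$ disjoint groups of size $q=\lfloor\ell/f\rfloor$. Form $T_1,\dots,T_J$ independently, each by picking one random element from every group. Two of these sets share $t$ or more elements with probability at most
\[
\binom ftq^{-t}\le\Big(\frac{2ef^2}{t\ell}\Big)^t<2^{-t}=J^{-2}.
\]
So we may fix the sets with all pairwise intersections smaller than $t$. Their complements $I_i=U\setminus T_i$ satisfy $|I_i|=\ell$ and $|I_i\cap I_j|\le\ell-f+t$ for $i\ne j$.

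Apply Lemma~\ref{lem:ball} in the current dimension with $\theta=1/4$ and $M=2^\ell$, and index the outcomes by $\{0,1\}^\ell$. For $z\in\{0,1\}^U$, let $y_j(z)$ be the vector indexed by the restriction $z|_{I_j}$. Let $i\in[J]$ and $z$ be uniform and independent. The outcome of the round is $\omega=(i,z|_{T_i})$, so there are $J2^f$ outcomes.

Given $\omega$, each $y_j(z)$ with $j<i$ takes at most $2^{\ell-f+t}$ values. Listing the corresponding inner products with suitable weights gives a linear map $F_\omega$ into dimension $J2^{\ell-f+t}$ with
\[
\|F_\omega v\|^2=\frac1J\sum_{j<i}\E\big[\langle y_j(z),v\rangle^2\mid\omega\big] .
\]
Clearly $\E\|F_\omega v\|^2\le\|v\|^2$. For the next round we may take $\ell'=\ell-f+2t$.

\paragraph{Pairs lost in one round.}
For each $\omega$, fix a largest collection $\mathcal M_\omega$ of disjoint pairs of $V$ with $\|a-b\|\ge\rho$ and $\|F_\omega(a-b)\|<\rho/(32J)$. Draw $\xi\in[0,1)$ uniformly and independently, and give each $a\in V$ the symbols
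\[
c_j(a)=\lfloor8\langle y_j(z),a\rangle/\rho+\xi\rfloor,\qquad j\in[J].
\]
The $j$th \emph{class} of $a$ consists of the points that share its first $j$ symbols. Call $a$ \emph{light at $j$} if its $j$th class is at most half as large as its $(j-1)$st. For fixed $z$ and $\xi$, a point is light at no more than $h+1$ indices. So it is light at the random index $i$ with probability at most $(h+1)/J$.

Now condition on $\omega$ and take $\{a,b\}\in\mathcal M_\omega$. The string $z|_{I_i}$ is still uniform. Lemma~\ref{lem:ball} with $\epsilon=1/8$ shows that $c_i(a)\ne c_i(b)$ with probability at least $1/2$. By Cauchy--Schwarz, the probability that some earlier symbol differs is at most
\[
\frac8\rho\sum_{j<i}\E\big[|\langle y_j(z),a-b\rangle|\mid\omega\big]\le\frac{8J}\rho\|F_\omega(a-b)\|<\frac14 .
\]
So with probability at least $1/4$ the pair is first separated at index $i$, and then one of its endpoints is light at $i$. The pairs are disjoint, so $\E|\mathcal M_\omega|\le4(h+1)|V|/J$.

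\paragraph{Putting the rounds together.}
Each round decreases $\ell$ by $f-2t\ge\sqrt{\ell t}/16$, and hence decreases $\sqrt\ell$ by at least $\sqrt t/32$. So there are $r\le32\sqrt{\ell_0/t}$ rounds. The logarithm of the total number of outcomes is
\[
\sum(f+t/2)=\sum(\ell-\ell')+5tr/2\le\ell_0+O(\sqrt{\ell_0t})=\log d+O(\Gamma).
\]
Set $K_F=(32J)^r=2^{O(\Gamma)}$. For each pair counted in the lemma, there is a round $j$ in which its distance falls from at least $\rho(32J)^{1-j}$ to below $\rho(32J)^{-j}$. We condition on the earlier rounds and apply the one-round bound to the image of $V$. The total is at most $4r(h+1)|V|/J\le h^{-8}|V|$. The second moment bound also passes through the composition. \qed

\section{Proof of Lemma \ref{lem:pack}}
All norms in this section are maximum norms. Let $s=4\lceil(R+3)\log h\rceil=O(\log^2h)$.

\paragraph{The slopes.}
Let $g$ run through $g_0=512s,\,2g_0,\,4g_0,\dots$, ending with the first value $g_{\max}\ge1024h$. \emph{Block $g$} is the set of integers in $(sg,2sg]$. Split it into $s$ consecutive \emph{segments} of length $g$. In every segment of every block, choose one position $e$ uniformly and independently. Let $\tau$ be the sum of $100^{-e}$ over the chosen positions. There are $O(\log h)$ blocks, so $\tau$ has $2^{O(s\log^2h)}$ outcomes.

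Split a vector into two halves $(Y,X)$ and let $T(Y,X)=Y+\tau X$. Let $\Pi_r:\R^{2^r}\to\R$ be the composition of $r$ such maps with independent slopes, and let $\Pi=\Pi_R$. The claims about the coefficients and the number of outcomes are immediate.

\paragraph{One block.}
Fix $V$, $\rho$ and a block $g$. For a pair of points, $\Delta$ denotes their difference, and $\Delta X$, $\Delta Y$ are its halves. Call a pair \emph{$g$-deep} if
\[
\rho\le\|\Delta\|<2\rho\qquad\text{and}\qquad\|T\Delta\|\le\rho\,100^{-2sg-1}.
\]
We construct a random partition of $V$, from $\tau$ and auxiliary randomness, with three properties.
\begin{enumerate}
\item[(i)] Given $\tau$, it separates each $g$-deep pair with probability at most $2^{-s}$.
\item[(ii)] Each point is declared \emph{unlucky} with probability at most $2^{-s}$.
\item[(iii)] A $g$-deep pair that is not separated and has no unlucky endpoint lies in a part of size at most $2^{-sg/1024}|V|$.
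\end{enumerate}

Put $n_i=(s+i)g$ for $0\le i\le s$. Let $e_i\in(n_{i-1},n_i]$ be the position chosen in the $i$th segment. Let $\tau_i$ be the sum of the terms of $\tau$ at positions up to $n_i$, and let $Y_i=Y+\tau_iX$. Partition $V$ by the cell containing $X$ in a cubic grid of side $100^s\rho$. Then refine successively, for $i=0,\dots,s$, by the cell containing $Y_i$ in a cubic grid of side $100^{s-n_i}\rho$. All grids have independent uniform shifts. Call the resulting partitions $\cP_0,\dots,\cP_s$. The partition we want is $\cP_s$.

A $g$-deep pair has $\|\Delta Y\|<\rho$, and so $\rho\le\|\Delta X\|<2\rho$. From $\Delta Y_i=T\Delta-(\tau-\tau_i)\Delta X$ we get
\begin{equation}\label{eq:digits}
\|\Delta Y_i\|\le\rho\,100^{-n_i}\quad(i\ge0),\qquad
\tfrac12\rho\,100^{-e_i}\le\|\Delta Y_{i-1}\|\le3\rho\,100^{-e_i}\quad(i\ge1).
\end{equation}
Hence the $s+2$ grids separate it with probability at most $2(s+2)2^R100^{-s}\le2^{-s}$. This is (i).

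Fix $i\ge1$. For $a\in V$ and an integer $e$, let $N_a(e)$ be the number of points $c$ in the part $\cP_{i-1}(a)$ with $\|Y_{i-1}(c)-Y_{i-1}(a)\|\le10\rho\,100^{-e}$. A position $e$ of segment $i$ is \emph{light for $a$} if $N_a(e+1)\le N_a(e)/2$. The segment is \emph{cheap for $a$} if $e_i$ is one of the first $g/256$ positions in it that are light for $a$.

The light positions depend only on the shifts and on the positions chosen before segment $i$. Given these, the segment is cheap with probability at most $1/256$. Declare $a$ unlucky if at least $s/4$ segments are cheap for it. This has probability at most $2^s256^{-s/4}=2^{-s}$, which is (ii).

Let $\{a,b\}$ be as in (iii). More than $s/2$ segments are cheap for neither endpoint. Let $i$ be one of them. By \eqref{eq:digits}, the balls counted by $N_a(e_i+1)$ and $N_b(e_i+1)$ are disjoint, and
\[
N_a(e_i+1)+N_b(e_i+1)\le\min\{N_a(e_i),N_b(e_i)\}.
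\]
So $e_i$ is light for one endpoint, say $a$. The segment is not cheap, so at least $g/256$ light positions precede $e_i$. At least $g/256-s\ge g/512$ of them are smaller than $e_i-s$. Every $c\in\cP_i(a)$ satisfies
\[
\|Y_{i-1}(c)-Y_{i-1}(a)\|\le100^{s-n_i}\rho+100^{-e_i}100^s\rho\le10\rho\,100^{-(e_i-s)} .
\]
Therefore $|\cP_i(a)|\le N_a(e_i-s)\le2^{-g/512}|\cP_{i-1}(a)|$. The two endpoints lie in the same parts throughout, so multiplying over these segments gives (iii).

\paragraph{Composing the maps.}
Let $K_1=2\cdot100^{2sg_0+1}$. Call a pair of a family $V\subset\R^{2^r}$ \emph{bad at scale $\rho$} if $\rho\le\|\Delta\|<2\rho$ and $|\Pi_r\Delta|<\rho K_1^{-r}|V|^{-C_1}$. We show by induction on $r$ that
\begin{equation}\label{eq:induct}
\E\,\nu\{\text{bad pairs}\}\le h^{2r}2^{-s}|V|
\end{equation}
for all $V$ and $\rho$. There are no bad pairs when $r=0$.

Write $\Pi_r=\Pi_{r-1}\circ T$. For each outcome of $\Pi_r$, fix a largest collection of disjoint bad pairs. Then draw the partitions above for all blocks. Discard a pair if, for some $g$, it is $g$-deep and is either separated or has an unlucky endpoint. By (i) and (ii), at most $h2^{-s}|V|$ pairs are discarded in expectation.

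Consider a remaining pair. By (iii) it is not $g_{\max}$-deep, since its part would have size less than one. If it is deep for some block, let $g$ be the largest such block and let $V'$ be its part for that block. It is not $2g$-deep, so (iii) and the value of $C_1$ give
\[
\|T\Delta\|>\rho\,100^{-4sg-1}\ge\frac\rho{100}\big(|V'|/|V|\big)^{C_1}.
\]
If it is deep for no block, let $V'=V$. Then $\|T\Delta\|>2\rho/K_1$.

Let $\rho'$ be the power of two with $\rho'\le\|T\Delta\|<2\rho'$. In both cases
\[
\rho K_1^{-1}\big(|V'|/|V|\big)^{C_1}\le\rho'\le4\rho .
\]
So the image of the pair is bad at scale $\rho'$ for $\Pi_{r-1}$ in the family $T(V')$.

There are $O(h)$ possible scales $\rho'$ and $O(\log h)$ partitions, counting the trivial one. The parts of each partition have total size $|V|$, and they are independent of $\Pi_{r-1}$. By induction, the expected number of remaining pairs is at most $\frac12h^2\cdot h^{2r-2}2^{-s}|V|$. This proves \eqref{eq:induct}. Finally, $h^{2R}2^{-s}\le h^{-9}$, and $K_\Pi=K_1^R=2^{O(s^2R)}=2^{O(\log^5h)}$. \qed

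\section{Proof of Lemma \ref{lem:collapse}}
We have $K=2^{O(\Gamma)}$. So $m_0$ and the number $m$ of outcomes of $\pi$ are at most $d\,2^{O(\Gamma)}\le2^{2h}$. By the form of the coefficients of $\Pi$,
\[
|2\pi(v)-\langle y,v\rangle|\le2^{R/2}K^{-5}\|Fv\|\le K^{-4}\|Fv\| .
\]
This gives $\E\,\pi(v)^2\le\|v\|^2$. With Lemma~\ref{lem:ball} and Chebyshev's inequality, it also gives
\begin{equation}\label{eq:smallball}
\Pr\big(|\pi(v)|\le\epsilon\|v\|\big)\le4\epsilon+4K^{-2}\qquad(v\ne0).
\end{equation}

\paragraph{A single scale.}
We claim that for every family $V$ of at most $2^{h+1}$ points,
\begin{equation}\label{eq:single}
\E\,\nu\big\{\{a,b\}\subset V:\ \rho/2\le\|a-b\|\le3\rho,\ |\pi(a-b)|\le\rho K^{-9}|V|^{-C_1}\big\}\le h^{-7}|V| .
\end{equation}
By Lemma~\ref{lem:reduce}, the pairs with $\|F(a-b)\|<\rho/(2K)$ contribute at most $h^{-8}|V|$. The others satisfy $\rho K^{-7}\le\|H(a-b)\|_\infty\le3\rho\sqrt{m_0}$, where the upper bound follows from the second moment bounds. This range meets $O(h)$ dyadic scales. Condition on $H$ and apply Lemma~\ref{lem:pack} to $H(V)$ at each of these scales. The contribution is $O(h)h^{-9}|V|$, which proves \eqref{eq:single}.

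Now order each collapsed pair of $Q$ so that the defining inequality holds. There are two kinds of pairs.

\paragraph{Pairs with $n_Q(a,b)\le K$.}
If $b$ is the $i$th nearest neighbor of $a$, then $i<n_Q(a,b)$. By \eqref{eq:smallball}, the expected number of collapsed pairs of this kind is at most
\[
|Q|\sum_{1\le i<K}\big(4(hi)^{-G}+4K^{-2}\big)\le h^{-3}|Q| .
\]

\paragraph{Pairs with $n_Q(a,b)>K$.}
For each outcome of $\pi$, fix a largest collection of disjoint collapsed pairs of this kind. We use Bartal's theorem \cite{bartal}: for each $D>0$, an $N$-point metric space has a random partition into parts of diameter at most $D$ that separates two points at distance $x$ with probability $O(x\log N/D)$.

For each power of two $\rho$, draw such a partition of $Q$ with $D=h^2\rho$, independently of $\pi$. A pair with $\rho\le\|a-b\|<2\rho$ lies in one part $V$ with probability at least $1/2$. In that case $n_Q(a,b)\ge\max\{K,|V|\}$, so
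\begin{equation}\label{eq:far}
|\pi(a-b)|<2\rho\,h^{-G}K^{-10}|V|^{-C_1}.
\end{equation}

The number of scales is not bounded in terms of $h$, so we shrink the parts before summing \eqref{eq:single}. Call $a$ \emph{minor at $\rho$} if
\[
|Q\cap B(a,2^{-h^2}\rho)|\le\tfrac12|Q\cap B(a,2h^2\rho)| .
\]
The two radii are at most $2h^2$ dyadic steps apart, and the count can double at most $h$ times. So each point is minor at no more than $2h^3$ scales.

Any two non-minor points of a part $V$ are within $2^{1-h^2}\rho$ of each other. Otherwise their small balls would be disjoint and would lie in both large balls, making one of the points minor. In particular, every pair in $V$ at distance at least $\rho$ has a minor endpoint.

Suppose $V$ has $u$ minor points. Let $V^*$ consist of these and, if $V$ has a non-minor point, of $u$ copies of one such point. Disjoint pairs of $V$ at scale $\rho$ give disjoint pairs of $V^*$, by moving the non-minor endpoints to distinct copies. Each move changes the value of $\pi$ by at most $\sqrt m\,2^{1-h^2}\rho$. Since $m,K,|V|\le2^{2h}$, pairs satisfying \eqref{eq:far} become pairs counted by \eqref{eq:single} for $V^*$. Summing over parts and scales, the expected size of our collection is at most $2\cdot h^{-7}\cdot2\cdot2h^3|Q|=8h^{-4}|Q|$.

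\medskip
Let $X$ be the set of endpoints of a largest collection of disjoint collapsed pairs. It meets every collapsed pair, and $\E|X|\le2(h^{-3}+8h^{-4})|Q|\le h^{-2}|Q|$. \qed

\section{Proof of Lemma \ref{lem:align}}
We use the parameters
\[
\gamma=1/G,\qquad\alpha=\gamma^2/20,\qquad\kappa=h^{4G},\qquad j_0=\lceil4G^2\log h\rceil,\qquad\delta=2^{-j_0}.
\]
They satisfy $2^{\alpha j_0}\le h^{1/4}$ and $\kappa^\gamma=h^4\le2^{\gamma^2j_0}$.

\subsection{Spread sets}
A finite set $P$ is \emph{$\rho$-spread} if, for every $p\in P$ and $D\ge0$, at most $(D/\rho)^\gamma$ other points of $P$ lie within distance $D$ of $p$. Its points are then at least $\rho$ apart. Any ball of radius $D$ contains at most $1+(2D/\rho)^\gamma$ of them.

\begin{lem}\label{lem:spread}
Let $P$ be $\rho$-spread.
\begin{enumerate}
\item[(a)] If $P$ is a maximal $\rho$-spread subset of a set containing $q$, then for some $u\ge1$ there are $u$ points of $P$ within distance $2\rho u^G$ of $q$.
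\item[(b)] For any family $Q$ and any $M>0$, all but at most $3|Q|/M$ points $p\in P$ satisfy $|Q\cap B(p,D)|\le M(D/\rho)^\gamma$ for all $D\ge\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) If $q\in P$, take $u=1$. Otherwise some point of $P\cup\{q\}$ has $u$ others within a distance $D<\rho u^G$. These $u+1$ points must include $q$, and the remaining $u$ are within $2D$ of it.

(b) Choose a violating ball for each violating point. Select disjoint balls greedily, in order of decreasing radius. The doubles of the selected balls cover all violating points. The double of a selected ball $B(p,D)$ contains at most $3(D/\rho)^\gamma<3|Q\cap B(p,D)|/M$ points of $P$. Now sum over the selected balls.
\end{proof}

\begin{lem}\label{lem:project}
Let $P\subset\R^d$ be $1$-spread with $|P|\le2^h$. There is a subset $P_\pi$, with $\E|P\setminus P_\pi|=O(|P|/h)$, that $\pi$ maps injectively onto a $(1/\kappa)$-spread set.
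\end{lem}
\begin{proof}
For a power of two $u\le|P|$, let $r_u=(2u)^G/\kappa$. Let $E_u$ be the set of $a\in P$ for which at least $u$ other points $b\in P$ have $|\pi(a-b)|\le r_u$. Deleting all the sets $E_u$ leaves a set with the required image. There are at most $h+1$ values of $u$, so it suffices to show $\E|E_u|=O(|P|/h^2)$.

Form $Q$ by keeping each point of $P$ with probability $1/u$, independently of everything else. Call $a\in Q$ \emph{lonely} if, for every $v\ge1$, fewer than $v$ other points of $Q$ lie within distance $D_v=2h^2r_u(2hv)^G$ of $a$. The expected number of other points of $Q$ within that distance is at most $D_v^\gamma/u\le v/h^2$. So, given $a\in Q$, it fails to be lonely with probability at most $\sum_{v\ge1}(v/h^2)^v/v!\le6/h^2$.

Let $a$ be lonely and let $b\in Q\setminus\{a\}$. Taking $v=n_Q(a,b)-1$ gives $h^2\|a-b\|>D_v$, and hence $\|a-b\|>2r_u(h\,n_Q(a,b))^G$. So the pair is collapsed whenever $|\pi(a-b)|\le2r_u$.

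Take $X$ from Lemma~\ref{lem:collapse}. Consider the lonely points $a$ that have a partner $b\in Q\setminus\{a\}$ with $|\pi(a-b)|\le r_u$. Those outside $X$ have their partners in $X$. No two of them share a partner, since they would then form a collapsed pair that avoids $X$. So there are at most $2|X|$ lonely points with a partner.

Given $\pi$, each point of $E_u$ is kept and has a partner with probability at least $1/(2u)$. Therefore $\E|E_u|/(2u)\le(6+2)h^{-2}|P|/u$.
\end{proof}

\subsection{Choosing the scale}
Let $W_\pi$ be the minimum of $\sum_a|\pi(a-\varphi(a))|$ over bijections $\varphi:\cA\to\cB$. Then $W_\pi\le L\,\dist(\pi(\cA),\pi(\cB))$, so it suffices to bound $W_\pi$ from below. This quantity is the $L^1$ distance between the two cumulative counting functions. It therefore does not change when common points of $\cA$ and $\cB$ are cancelled. Cancel them all. If nothing remains, there is nothing to prove.

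Fix a matching between the remaining points of $\cA$ and $\cB$ that minimizes $\sum\|a-b\|^{1/2}$, and call its pairs \emph{edges}. The longest edge has length at least the original value of $\dist(\cA,\cB)$. Let $S$ be the set of locations of endpoints. Let $S_\rho\subset S$ be the set of locations of endpoints of edges of length at least $\rho$.

Among all powers of two $\rho$ and all nonempty $\rho$-spread sets $P\subset S_\rho$, choose a pair that maximizes $|P|\rho^\alpha$. Comparing with a single endpoint of the longest edge gives
\[
\rho\ge\tfrac12(2L)^{-1/\alpha}\dist(\cA,\cB).
\]
Rescale so that $\rho=1$. Since $\delta\ge h^{-O(1)}$, the lemma follows once we prove that
\begin{equation}\label{eq:goal}
\Pr(W_\pi>\delta^{0.7})\ge9/10 .
\end{equation}

For $j\ge j_0$, let $Q_j$ be a maximal $2^{-j}$-spread subset of $S_{2^{-j}}$. Our choice of $P$ gives
\begin{equation}\label{eq:growth}
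|Q_j|\le2^{\alpha j}|P| .
\end{equation}
Also $Q_j=S$ for all large $j$. For $q\in S$, let $q^{(j)}$ be a nearest point of $Q_j$. None of these objects depends on $\pi$.

\subsection{Finding a good point}
Let $\lambda_j=2^{2\gamma j}$. A point $q\in Q_j\cup Q_{j+1}$ is a \emph{$j$-outlier} if one of the following holds.
\begin{enumerate}
\item[(O1)] Two points $a,b\in(Q_j\cup Q_{j+1})\cap B(q,1)$ have $|\pi(a-b)|>\lambda_j\|a-b\|$.
\item[(O2)] For some power of two $D\in[1,2^{2Gh}]$, more than half of the points $a\in Q_j\cap B(q,D)$ have $|\pi(a-q)|>\lambda_jD$.
\end{enumerate}
There are $O(2^{2\gamma j})$ pairs in (O1) and $O(h)$ radii in (O2). By the second moment bound and Markov's inequality, $q$ is a $j$-outlier with probability $O((2^{2\gamma j}+h)/\lambda_j^2)=O(2^{-2\gamma j})$.

A point $p\in P$ is \emph{good} if all of the following hold.
\begin{enumerate}
\item[(G1)] $|Q_{j_0}\cap B(p,D)|\le h^{1/2}D^\gamma$ for all $D\ge1$.
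\item[(G2)] For all $j\ge j_0$ and $D\ge1$, at most $2^{2\gamma^2j}D^\gamma$ points $q\in Q_j$ have $|\pi(q-p)|\le D$.
\item[(G3)] For all $j\ge j_0$, no $j$-outlier $q$ has $|\pi(q-p)|\le1$.
\item[(G4)] If $a,b\in Q_{j_0}$, $\|a-p\|\le1/4$ and $|\pi(a-b)|\le3\delta^{0.7}$, then $\|a-b\|<\delta^{0.6}$.
\end{enumerate}

\begin{lem}\label{lem:good}
With probability at least $9/10$, a good point exists.
\end{lem}
\begin{proof}
We show that the expected fraction of points of $P$ that are not good is $O(h^{-1/4})\le1/10$. By Lemma~\ref{lem:project}, we may ignore the points outside $P_\pi$.

By Lemma~\ref{lem:spread}(b) and \eqref{eq:growth}, at most $3h^{-1/4}|P|$ points violate (G1).

For (G2), apply Lemma~\ref{lem:spread}(b) on the line to $\pi(P_\pi)$ and the family $\pi(Q_j)$, with $M=2^{\gamma^2j}$. Since $\kappa^\gamma\le2^{\gamma^2j}$, the number of violators is at most $3\sum_{j\ge j_0}2^{(\alpha-\gamma^2)j}|P|=O(h^{-3})|P|$.

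For (G3), the expected number of outliers is $\sum_{j\ge j_0}O(2^{(\alpha-2\gamma)j})|P|=O(h^{-4G})|P|$. Each one causes at most $1+(2\kappa)^\gamma\le3h^4$ points of $P_\pi$ to violate (G3).

For (G4), suppose $p$ satisfies (G1), and let $a,b\in Q_{j_0}$ with $\|a-p\|\le1/4$. Then
\[
n_{Q_{j_0}}(a,b)\le h^{1/2}(1+h^2\|a-b\|)^\gamma\le h\max\{1,\|a-b\|\}^\gamma .
\]
So the pair is collapsed if $|\pi(a-b)|<h^{-2G}\min\{1,\|a-b\|\}$. In particular, it is collapsed if $\|a-b\|\ge\delta^{0.6}$ and $|\pi(a-b)|\le6\delta^{0.7}$.

For each $p$ that satisfies (G1) but not (G4), choose a witness $(a_p,b_p)$. The points $a_p$ are at least $1/2$ apart. Each witness is collapsed, and so is $\{a_p,a_{p'}\}$ whenever $b_p=b_{p'}$. As in Lemma~\ref{lem:project}, there are at most $2|X|$ such points $p$, where $X$ is given by Lemma~\ref{lem:collapse} for $Q_{j_0}$. Finally, $\E|X|\le h^{-7/4}|P|$.
\end{proof}

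\subsection{The neighborhood of a good point}
From now on, fix $\pi$ and a good point $p$. The next lemma approximates points by the sets $Q_j$, both before and after projection.

\begin{lem}\label{lem:chain}
Let $j\ge j_0$ and $q,x\in S_{2^{-j}}$, with $|\pi(q-p)|\le1/2$ and $\|x-q\|\le1/2$. Then
\[
\|x-x^{(j)}\|\le2^{-0.9j}\qquad\text{and}\qquad|\pi(x-x^{(j)})|\le2^{-0.8j}.
\]
\end{lem}
\begin{proof}
We use downward induction on $j$. The claim is trivial when $Q_j=S$. Assume it for $j+1$. Applied to $q$ itself, it shows that $q'=q^{(j+1)}$ has $\|q'-q\|\le1/4$ and $|\pi(q'-p)|\le1$. By (G3), $q'$ is not a $j$-outlier.

By Lemma~\ref{lem:spread}(a), some $u\ge1$ points of $Q_j$ lie within $2^{1-j}u^G$ of $x$. They lie in $B(q',D)$ for a power of two $D$ with $1\le D\le2+2^{2-j}u^G\le2^{2Gh}$. Since (O2) fails, at least $u/2$ points of $Q_j$ project to within $2\lambda_jD$ of $\pi(p)$. So (G2) gives $u/2\le2^{2\gamma^2j}(2\lambda_jD)^\gamma$. Raising this to the power $G$,
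\[
u^G\le2^{G+1+4\gamma j}\big(2+2^{2-j}u^G\big).
\]
Since $j\ge j_0$ is large, the coefficient of $u^G$ on the right is at most $1/2$. Hence $u^G\le2^{G+3+4\gamma j}$, and $\|x-x^{(j)}\|\le2^{1-j}u^G\le2^{-0.9j}$.

Both $x^{(j)}$ and $x^{(j+1)}$ lie in $B(q',1)$. Since (O1) fails,
\[
|\pi(x-x^{(j)})|\le2^{-0.8(j+1)}+2\lambda_j2^{-0.9j}\le2^{-0.8j}.\qedhere
\]
\end{proof}

Call an edge \emph{short} if its length is less than $\delta$, and \emph{long} otherwise. The \emph{shadow} of an edge $\{a,b\}$ is the interval between $\pi(a)$ and $\pi(b)$.

\begin{lem}\label{lem:local}
The following hold.
\begin{enumerate}
\item[(a)] Consider the short edges that have an endpoint $a$ with $|\pi(a-p)|\le1/2$. The union of their shadows has measure at most $\delta^{0.7}$.
\item[(b)] Let $a\in S_\delta$ with $\|a-p\|\le\delta^{0.1}$. Then $|\pi(a-p)|\le1/4$ and $\|a-a^{(j_0)}\|\le\delta^{0.9}$. Moreover, every $b\in S_\delta$ with $|\pi(a-b)|\le2\delta^{0.7}$ satisfies $\|a-b\|\le2\delta^{0.6}$.
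\end{enumerate}
\end{lem}
\begin{proof}
(a) Let such an edge $\{a,b\}$ have length in $[2^{-j},2^{1-j})$, where $j>j_0$. Apply Lemma~\ref{lem:chain} with $q=a$ to both endpoints. The point $a^{(j)}$ projects to within $1$ of $\pi(p)$, so it is not a $j$-outlier. Hence $|\pi(a^{(j)}-b^{(j)})|\le4\lambda_j2^{-0.9j}\le2^{-0.8j}$. The shadow therefore lies within $2\cdot2^{-0.8j}$ of $\pi(a^{(j)})$. By (G2) there are at most $2^{2\gamma^2j}$ possibilities for $a^{(j)}$. The total measure is at most $4\sum_{j>j_0}2^{(2\gamma^2-0.8)j}\le\delta^{0.7}$.

(b) Apply Lemma~\ref{lem:chain} with $q=p$ to $x=p$ and to $x=a$. This gives the bound on $\|a-a^{(j_0)}\|$ and shows that $p^{(j_0)}$ is not a $j_0$-outlier. Hence
\[
|\pi(a-p)|\le2\delta^{0.8}+\delta^{-2\gamma}(\delta^{0.1}+2\delta^{0.9})\le1/4 .
\]
For $b$ as in the statement, Lemma~\ref{lem:chain} now applies with $q=x=b$. So $|\pi(a^{(j_0)}-b^{(j_0)})|\le3\delta^{0.7}$, and (G4) gives $\|a-b\|\le\delta^{0.6}+2\delta^{0.9}\le2\delta^{0.6}$.
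\end{proof}

\subsection{Putting it all together}
Suppose that a good point $p$ exists and that some bijection $\varphi:\cA\to\cB$ has $\sum_a|\pi(a-\varphi(a))|\le\delta^{0.7}$. We will find a matching that is cheaper than the one we fixed. By Lemma~\ref{lem:good}, this contradiction proves \eqref{eq:goal}.

\paragraph{A chain of long edges.}
Since $p\in S_1$, it is an endpoint of an edge of length $r_0\ge1$. By symmetry, assume this edge is $\{a_0,b_0\}$ with $a_0\in\cA$ located at $p$. Start at $a_0$ and follow $\varphi$ and the edges alternately. The walk is a cycle, and it returns to $a_0$ through $b_0$. List the long edges in the order traversed as $(b_1,a_1),\dots,(b_N,a_N)=(b_0,a_0)$. We claim that
\begin{equation}\label{eq:step}
\|a_{i-1}-p\|\le\delta^{0.1}\quad\Longrightarrow\quad\|a_{i-1}-b_i\|\le2\delta^{0.6}.
\end{equation}

Between $a_{i-1}$ and $b_i$, the walk uses only steps of $\varphi$ and short edges. Suppose its projection moves more than $2\delta^{0.7}$ away from $\pi(a_{i-1})$, and stop the first time this happens. By Lemma~\ref{lem:local}(b), every step taken so far starts within $1/2$ of $\pi(p)$. Together these steps cover an interval longer than $2\delta^{0.7}$. But the steps of $\varphi$ cover measure at most $\delta^{0.7}$, and so do the short edges, by Lemma~\ref{lem:local}(a). Hence $|\pi(a_{i-1}-b_i)|\le2\delta^{0.7}$, and Lemma~\ref{lem:local}(b) gives \eqref{eq:step}.

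Since $\|b_N-p\|\ge1$, it follows from \eqref{eq:step} that there is a least index $i^*<N$ with $\|a_{i^*}-p\|>\delta^{0.1}$.

\paragraph{Shortening the chain.}
Label each $i<i^*$ by the point $a_i^{(j_0)}$. By Lemma~\ref{lem:local}(b) and (G1), there are at most $h^{1/2}$ labels, and points with the same label are within $2\delta^{0.9}$ of each other. Set $i_0=0$. While $i_u<i^*$, let $i_{u+1}$ be one more than the last index below $i^*$ that has the same label as $i_u$. No label is used twice, so we reach $i_v=i^*$ with $v\le h^{1/2}$. By \eqref{eq:step},
\[
\|a_{i_{u-1}}-b_{i_u}\|\le\zeta:=3\delta^{0.6}\qquad(1\le u\le v).
\]

\paragraph{A cheaper matching.}
Let $r_1$ be the total length of the edges $\{a_{i_u},b_{i_u}\}$ for $1\le u\le v$. The triangle inequality gives $r_1+v\zeta>\delta^{0.1}$, so $r_1\ge\delta^{0.1}/2$. These edges and $\{a_0,b_0\}$ together cost at least $\sqrt{r_0}+\sqrt{r_1}$.

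Replace them by the pairs $\{a_{i_{u-1}},b_{i_u}\}$ for $1\le u\le v$, and the pair $\{a_{i_v},b_0\}$. The new cost is at most
\[
v\sqrt\zeta+\sqrt{r_0+r_1+v\zeta}\le\sqrt{r_0+r_1}+2v\sqrt\zeta .
\]
We have $\sqrt{r_0}+\sqrt{r_1}-\sqrt{r_0+r_1}\ge\frac12\sqrt{\min\{r_0,r_1\}}\ge\delta^{0.05}/3$. On the other hand, $2v\sqrt\zeta\le4h^{1/2}\delta^{0.3}$, which is smaller because $\delta\le h^{-4G^2}$. So the new matching is strictly cheaper, a contradiction. This proves \eqref{eq:goal} and Lemma~\ref{lem:align}. \qed

\end{document}
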